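# Functional equivalence of typed STRIPS domains: counterexamples to operator matching and a short proof of a complete criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Two planning domain models are functionally equivalent if, after a renaming of predicates, they connect the same pairs of states over every set of objects. The main theorem behind the D-VAL tool of Shrinah, Long and Eder asserts that two "simple" domains are functionally equivalent exactly when their primitive operators match. We show that both implications are false, so the theorem has no proof as stated. We replace it with a criterion that is sound and complete for all domains in their formalism (typed STRIPS, with positive preconditions and no constants), simple or not: each domain must reproduce every action of the other using only the objects that the action mentions. The proof takes a few lines. We also recover the matching statement when both domains are generated by operators that we call indivisible, and we show that functional equivalence is PSPACE-complete when predicate arity is bounded.

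## 1. Introduction

A knowledge engineer who learns or reformulates a planning domain model needs to know whether the result solves the same problems as a reference model. Shrinah, Long and Eder (2021), hereafter SLE, formalised this property as *functional equivalence*. Its definition ranges over infinitely many sets of objects, so a validation method needs a theorem that reduces it to a finite test.

SLE's test pairs up the *primitive* operators of the two domains, namely those that the remaining operators cannot replace. Their Simple Domains Reachability Theorem asserts that this test is sound and complete for *simple* domains, in which no two operators have similar effects.

**That theorem is false, so we cannot give a simpler proof of it as stated.** We refute each direction with a small example (Theorem 1). We then prove a different finite criterion, which is sound and complete for the same notion of equivalence and needs no simplicity assumption (Theorem 2). Its proof uses only the fact that a plan neither reads nor changes atoms about objects it does not mention. It also gives the conclusive verdicts for non-simple domains that SLE left as future work.

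Three further results show how much of the matching approach survives. Two operators without redundant preconditions have the same transitions exactly when they agree up to variable names (Theorem 3). Matching primitive operators is sound and complete when both domains are generated by indivisible operators (Theorem 4). Unless NP = PSPACE, no polynomially checkable certificate characterises equivalence, even for simple domains whose operators are all primitive (Theorem 5).

Our scope is SLE's typed STRIPS formalism, with domains compared under a bijection of predicates. We have not run D-VAL and make no claim about its benchmark verdicts.

### 1.1 Paper overview

Section 2 discusses earlier work, and Sections 3 and 4 give the definitions. Section 5 states SLE's claim and locates the gaps in its proof. Section 6 lists our theorems and lemmas, which are proved in the appendices. Section 7 gives the validation procedure, Section 8 works through the Gripper domain, and Section 9 concludes.

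## 2. Related work

The closest work is SLE's. From it we take reach sets, functional equivalence, primitive operators, simple domains and the idea of a core transition. Their definition relaxes the weak equivalence of Shoeeb and McCluskey (2011).

Chrpa et al. (2023) measure how far two lifted models are from being structurally identical. Lequen, Cooper and Maris (2024) study isomorphisms and embeddings of ground STRIPS instances and, like us, encode directed graphs as planning models. These works compare the structure of models, whereas we compare their reachability relations.

Haslum and Jonsson (2000) remove propositional operators that are implied by sequences of other operators. Chrpa, McCluskey and Osborne (2015) study the replacement of operators by macros, and our worked example is such a replacement. Our counterexamples carry a classical fact over to STRIPS: a directed graph with cycles need not have a unique transitive reduction (Aho, Garey, & Ullman, 1972).

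The positive results adapt ideas from database theory. Sagiv (1987) decides uniform equivalence of Datalog programs by testing each rule on a database built from its own variables. Theorem 2 is the analogue for planning, where delete effects make a single test state insufficient. Theorem 3 adapts the homomorphism and minimisation arguments of Chandra and Merlin (1977), and Theorem 4 follows the comparison of unions of queries by Sagiv and Yannakakis (1980). Theorem 5 builds on Bylander's (1994) encoding of Turing machines.

## 3. Preliminaries

Every variable, object and argument position has one type, taken from a finite set shared by the domains being compared. Atoms and substitutions respect types. Object sets are finite, and a type may have no objects. A *state* over an object set $Obj$ is any set of ground atoms with arguments in $Obj$.

A *domain* $D=(P,O)$ consists of finite sets of predicates and operators. An *operator* $o$ has finite sets $Pre(o)$, $Add(o)$ and $Del(o)$ of constant-free atoms, with
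$$Del(o)\subseteq Pre(o),\qquad Add(o)\cap Pre(o)=\emptyset .$$
Its parameters $Var(o)$ are the variables in these atoms.

A substitution $\sigma:Var(o)\to Obj$, not necessarily injective, yields an *action* $a=\sigma o$ over $Obj$. The action is applicable in $s$ if $Pre(a)\subseteq s$, and it leads to
$$\gamma(s,a)=(s\setminus Del(a))\cup Add(a).$$
A *plan* is a non-empty sequence of actions, each applicable in turn.

## 4. The definition of functional equivalence

The *reach set* $\Gamma(o,Obj)$ consists of the pairs $(s,\gamma(s,a))$, where $s$ is a state over $Obj$ and $a$ is an applicable action of $o$ over $Obj$. The reach set $\Gamma(D,Obj)$ consists of the pairs of states joined by a plan of $D$ over $Obj$. An equality or inclusion written without $Obj$ is asserted for every object set.

Since $\Gamma(D,Obj)$ is the transitive closure of the union of its operators' reach sets, domains $D_1=(P,O_1)$ and $D_2=(P,O_2)$ satisfy
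$$\Gamma(D_1)\subseteq\Gamma(D_2)\iff \Gamma(o)\subseteq\Gamma(D_2)\text{ for all }o\in O_1. \tag{1}$$

A *renaming* is a bijection $F:P_1\to P_2$ that preserves arities and argument types. It acts on operators and domains by substitution.

**Definition 4.1.** Domains $D_1$ and $D_2$ are *functionally equivalent* if $\Gamma(F(D_1))=\Gamma(D_2)$ for some renaming $F$.

### 4.1 Types of operators and domains

Write $D-o$ for $D$ without the operator $o$. Following SLE, $o$ is *primitive* if the inclusion $\Gamma(o)\subseteq\Gamma(D-o)$ fails. A domain is *simple* if no two of its operators agree both in the predicates of their add effects and in the predicates of their delete effects.

A subset $Q\subseteq O$ *generates* $D$ if $\Gamma((P,Q))=\Gamma(D)$. Two sets of operators *match under $F$* if there is a bijection $o\mapsto o'$ between them with $\Gamma(F(o))=\Gamma(o')$.

### 4.2 Types of transitions

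**Definition 4.2.** Let $\sigma$ map $Var(o)$ onto an object set $B$, and let $s$ be a state over $B$ in which $\sigma o$ is applicable. Then $(s,\gamma(s,\sigma o))$ is a *local transition* of $o$ over $B$. A domain $D$ *locally simulates* $o$ if every such transition lies in the corresponding $\Gamma(D,B)$.

Up to the names of objects, an operator has finitely many local transitions. One of them is obtained by treating the variables themselves as objects:
$$c(o)=\bigl(Pre(o),\ (Pre(o)\setminus Del(o))\cup Add(o)\bigr).$$
This is the *core transition* of $o$, taken over the object set $Var(o)$.

**Definition 4.3.** An operator $o$ of $D$, with $c(o)=(s,t)$, is *indivisible* if $s\neq t$ and the following hold.

- **(I1)** No other operator $o'$ of $D$ has $(s,t)\in\Gamma(o',Var(o))$.
- **(I2)** No state $u\notin\{s,t\}$ has both $(s,u)$ and $(u,t)$ in $\Gamma(D,Var(o))$.

## 5. The road map

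SLE's main theorem is the following statement.

> **Claim S** (SLE, Section 7.1). Let $D_1,D_2$ be simple domains and $F$ a renaming. Then $\Gamma(F(D_1),Obj)=\Gamma(D_2,Obj)$ if and only if:
>
> 1. the domains have equally many primitive operators;
> 2. each primitive $o$ of $D_1$ has an arity-preserving bijection $f_o$ from its predicates to those of some primitive $o'$ of $D_2$, with $\Gamma(f_o(o),Obj)=\Gamma(o',Obj)$; and
> 3. the maps $f_o$ can be chosen so that their union is a function.

Its proof (SLE, Appendix A.1) has a gap in each direction. For necessity, an operator $o$ of $D_1$ is expressed through operators of $D_2$, these are expressed back in $D_1$, and $o$ is declared redundant. However, the second translation may use $o$ itself. For sufficiency, the primitive operators are taken to generate the domain. However, operators that can each be removed need not be removable together.

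Theorem 1 turns these gaps into counterexamples. Theorem 2 avoids both by comparing each operator with the whole of the other domain, as (1) suggests. It then remains only to bound the number of objects.

## 6. Theorems

### 6.1 Counterexample Theorem

For a finite directed graph $G$ without loops, let $D_G$ have one type, a unary predicate for each vertex, and an operator $m_{uv}$ for each edge $u\to v$, where
$$Pre(m_{uv})=Del(m_{uv})=\{u(x)\},\qquad Add(m_{uv})=\{v(x)\}.$$
The domain $D_G$ is simple, because an operator's delete and add predicates determine its edge.

**Theorem 1 (Counterexample Theorem).** *Both implications of Claim S are false.*

*(a) There are two simple domains over the same predicates that have equal reach sets, but have three and four primitive operators respectively.*

*(b) There are two simple domains over the same predicates whose primitive operators are identical and mention every predicate, but whose reach sets differ under every renaming.*

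Both examples work for each non-empty object set separately. It therefore does not matter whether $Obj$ is fixed or universally quantified in Claim S, or whether the maps $f_o$ must agree with $F$.

**Lemma 1.** *Let $u\neq w$ be vertices of $G$, and let $Obj\neq\emptyset$. Then $\Gamma(m_{uw},Obj)\subseteq\Gamma(D_G,Obj)$ if and only if $G$ has a path from $u$ to $w$.*

The proofs are in Appendix A.

### 6.2 Local Reachability Theorem

The next theorem is our replacement for Claim S.

**Theorem 2 (Local Reachability Theorem).** *Let $D_1,D_2$ be any domains whose operators have at most $k$ parameters, and let $F$ be a renaming. The following are equivalent.*

*(a) $\Gamma(F(D_1),Obj)=\Gamma(D_2,Obj)$ for every $Obj$.*

*(b) This equality holds whenever $|Obj|\le k$.*

*(c) Each of $F(D_1)$ and $D_2$ locally simulates every operator of the other.*

**Lemma 2.** *If $D$ locally simulates $o$, then $\Gamma(o)\subseteq\Gamma(D)$.*

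The proofs are in Appendix B, which is independent of the other appendices.

### 6.3 Operator Structure Theorem

A *homomorphism* $o'\to o$ is a substitution $h:Var(o')\to Var(o)$ with
$$h\,Pre(o')\subseteq Pre(o),\qquad h\,Add(o')=Add(o),\qquad h\,Del(o')=Del(o).$$
An atom of $Pre(o)\setminus Del(o)$ is *redundant* if dropping it leaves $\Gamma(o)$ unchanged. The *weight* of $o$ is $w(o)=|Add(o)|+|Del(o)|$.

**Theorem 3 (Operator Structure Theorem).** *Operators $o,o'$ over a common set of predicates satisfy $\Gamma(o)=\Gamma(o')$ if and only if there are homomorphisms in both directions. If neither has a redundant precondition, this holds if and only if a bijection of variables turns one into the other.*

Applied after renaming predicates, the second sentence is the content of SLE's Operators Structure Reach Set Theorem, under their standing exclusion of redundant atoms. That exclusion is needed. With the sole effect of adding $r(x)$, the preconditions $\{e(x,y)\}$ and $\{e(x,y),e(x,z)\}$ give equal reach sets.

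**Lemma 3.** *(i) If there is a homomorphism $o'\to o$, then $\Gamma(o)\subseteq\Gamma(o')$.*

*(ii) If $c(o)\in\Gamma(o',Var(o))$, then $w(o)\le w(o')$. If moreover the weights are equal, there is a homomorphism $o'\to o$.*

The proofs are in Appendix C.

### 6.4 Matching Theorem

**Theorem 4 (Matching Theorem).** *Let $D_1,D_2$ be domains and $F$ a renaming.*

*(a) If a generating set of $D_1$ matches a generating set of $D_2$ under $F$, then $\Gamma(F(D_1))=\Gamma(D_2)$.*

*(b) Suppose each domain is generated by its indivisible operators. Then these are exactly its primitive operators, and $\Gamma(F(D_1))=\Gamma(D_2)$ if and only if the primitive operators match under $F$.*

By (a), matching is sound if non-primitive operators are removed one at a time, with primitivity re-evaluated after each removal. Part (b) is the conclusion of Claim S, with each $f_o$ a restriction of $F$, under a different hypothesis. The proof is in Appendix D.

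### 6.5 Complexity Theorem

**Theorem 5 (Complexity Theorem).** *Functional equivalence is decidable in exponential space, and it is PSPACE-complete for every fixed bound on predicate arity. It is PSPACE-hard already for simple domains in which all predicates are nullary and all operators are primitive.*

A consistent mapping of atoms is a certificate of polynomial size that can be checked in polynomial time. Hence, unless NP = PSPACE, no other condition of that kind can repair Claim S for all simple domains. The proof is in Appendix E.

## 7. Validating the functional equivalence of two domains

For each renaming $F$, enumerate the local transitions $(s,t)$ of all operators of $F(D_1)$ and $D_2$. For each one, search the other domain for a plan from $s$ to exactly $t$ over the same objects. Accept if every search succeeds for some $F$. There are finitely many searches, each in a finite state space, and Theorem 2 shows that the verdict is correct.

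Testing only core transitions would be unsound. Let $D$ have nullary predicates $p,q,q',r$ and two operators. The first replaces $p$ by $q$ and $q'$, and the second replaces $q$ and $q'$ by $r$. Let $o$ replace $p$ by $r$. Then $D$ reproduces $c(o)=(\{p\},\{r\})$. However, $o$ also takes $\{p,q\}$ to $\{q,r\}$, while from $\{p,q\}$ the domain $D$ reaches only $\{q,q'\}$ and $\{r\}$.

## 8. Worked example

Claim S also fails on a standard benchmark. Let $D_1$ be the typed Gripper domain, given by the first three operators below. Let $D_2$ be obtained by replacing `pick` with `pick-move`.

| Operator | Preconditions | Add effects | Delete effects |
|---|---|---|---|
| `move` | robby(r) | robby(r′) | robby(r) |
| `drop` | carry(b,g), robby(r) | at(b,r), free(g) | carry(b,g) |
| `pick` | at(b,r), free(g), robby(r) | carry(b,g) | at(b,r), free(g) |
| `pick-move` | at(b,r), free(g), robby(r) | carry(b,g), robby(r′) | at(b,r), free(g), robby(r) |

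Each action of `pick-move` is a `pick` followed by a `move`. Each action of `pick` has the same result as `pick-move` with $r'=r$. By (1), $\Gamma(D_1)=\Gamma(D_2)$.

Both domains are simple, and all their operators are primitive. Indeed, in each domain only one operator adds carry, only `drop` adds free, and only `move` applies when there are no balls. Yet the operators match under no renaming: the core transition of `pick-move` changes five atoms, and no action of $D_1$ changes more than three.

The operators of $D_1$ are indivisible. Over the parameters of any one of them, only the two ends of its core transition are reachable from its precondition, and no other operator makes that transition. In $D_2$, `pick-move` violates (I2). Thus Theorem 4(b) needs its hypothesis for both domains.

## 9. Conclusions and future work

Matching primitive operators is neither necessary nor sufficient for the functional equivalence of simple domains. Mutual local simulation is both, for every pair of domains in SLE's formalism.

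We have not determined the exact complexity for unbounded predicate arity. Indivisibility is also restrictive: `stack` in Blocksworld violates (I2), because the held block can first be put down and picked up again. A matching theorem covering such domains would be useful, since the test in Section 7 enumerates exponentially many states even at bounded arity.

## Appendix A. Proof of Theorem 1

**Proof of Lemma 1.** Take $c\in Obj$. From $\{u(c)\}$, the domain $D_G$ reaches only states $\{v(c)\}$ with $v$ reachable from $u$ in $G$. Since $m_{uw}$ takes $\{u(c)\}$ to $\{w(c)\}$, the inclusion requires a path.

For the converse, we use induction on the length of a shortest path from $u$ to $w$. Length one is immediate. Otherwise let $v$ be an interior vertex of that path. By induction, $\Gamma(D_G,Obj)$ contains all transitions of $m_{uv}$ and $m_{vw}$. Let $c$ be any object and $s$ any state containing $u(c)$.

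- If $v(c)\notin s$, apply $m_{uv}(c)$ and then $m_{vw}(c)$.
- If $v(c)\in s$, apply $m_{vw}(c)$ and then $m_{uv}(c)$.

In both cases the result is $(s\setminus\{u(c)\})\cup\{w(c)\}$, which is $\gamma(s,m_{uw}(c))$. ∎

**Proof of Theorem 1.** By Lemma 1, $m_{uv}$ is primitive in $D_G$ exactly when deleting the edge $u\to v$ leaves no path from $u$ to $v$.

(a) Take
$$G:\ p\to q\to r\to p,\qquad\qquad H:\ p\rightleftarrows q\rightleftarrows r .$$
Both graphs are strongly connected, so Lemma 1 and (1) give $\Gamma(D_G)=\Gamma(D_H)$. (Over the empty object set, both reach sets are empty.) In each graph, every edge is the only simple path from its tail to its head. Hence $D_G$ has three primitive operators and $D_H$ has four.

(b) Let $G$ have six vertices and the three edges $p\to p'$, $q\to q'$ and $r\to r'$. Let $H$ have these edges together with all six edges among $p,q,r$.

Each edge of $G$ is the only edge entering its head, in either graph. Each additional edge of $H$ can be bypassed through the third vertex of $\{p,q,r\}$. So the primitive operators of both domains are exactly $m_{pp'}$, $m_{qq'}$ and $m_{rr'}$, and identity maps satisfy conditions 1–3 of Claim S.

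In $D_G$, and hence in any renaming of it, a state with one atom reaches at most one other state. In $D_H$, the state $\{p(c)\}$ reaches five others. The reach sets therefore differ under every renaming. ∎

## Appendix B. Proof of Theorem 2

**Proof of Lemma 2.** Let $a=\sigma o$ be applicable in a state $s$ over $Obj$, and put $B=\sigma(Var(o))$. Let $s_B$ consist of the atoms of $s$ with all arguments in $B$, and let $r=s\setminus s_B$. Then $(s_B,\gamma(s_B,a))$ is a local transition of $o$, so some plan $\pi$ of $D$ over $B$ realises it. Operators contain no constants, so neither $a$ nor any action of $\pi$ mentions an atom of $r$. Hence $\pi$ is applicable in $s$, and it leads to $\gamma(s_B,a)\cup r=\gamma(s,a)$. ∎

**Proof of Theorem 2.** Clearly (a) implies (b). A local transition is taken over at most $k$ objects and belongs to the reach set of its own domain, so (b) implies (c). Finally, (c) gives both inclusions in (a), by Lemma 2 and (1). ∎

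## Appendix C. Proof of Theorem 3

**Proof of Lemma 3.** (i) Let $h:o'\to o$ be a homomorphism. For any action $\sigma o$, the action $(\sigma\circ h)o'$ has the same effects and a subset of its preconditions.

(ii) Let $c(o)=(s,t)$, so that $s=Pre(o)$, $t\setminus s=Add(o)$ and $s\setminus t=Del(o)$. If an action $ho'$ over $Var(o)$ takes $s$ to $t$, then
$$h\,Pre(o')\subseteq Pre(o),\qquad Add(o)\subseteq h\,Add(o'),\qquad Del(o)\subseteq h\,Del(o').$$
Taking images cannot increase the size of a set, so $w(o)\le w(o')$. If the weights are equal, the last two inclusions are equalities, and $h$ is a homomorphism. ∎

**Proof of Theorem 3.** Homomorphisms in both directions give equal reach sets by Lemma 3(i). Conversely, suppose the reach sets are equal. Then each contains both core transitions, so Lemma 3(ii) gives equal weights and homomorphisms $g:o\to o'$ and $h:o'\to o$.

Suppose also that neither operator has a redundant precondition. The composite $e=h\circ g$ is a homomorphism $o\to o$. Assume that some $\alpha\in Pre(o)$ lies outside $e\,Pre(o)$. Then $\alpha\notin Del(o)$, because $Del(o)=e\,Del(o)\subseteq e\,Pre(o)$. Let $o^-$ be $o$ without $\alpha$. The map $e$ is a homomorphism $o\to o^-$, and the inclusion of variables is a homomorphism $o^-\to o$. So $\alpha$ is redundant, a contradiction.

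Thus $e\,Pre(o)=Pre(o)$, and $e$ maps the atoms of $o$ onto themselves. It therefore maps $Var(o)$ onto itself, so $h$ is surjective. By symmetry $g$ is surjective, so the two finite sets of variables have equal size and $h$ is a bijection. Finally,
$$Pre(o)=h\,g\,Pre(o)\subseteq h\,Pre(o')\subseteq Pre(o),$$
so $h$ turns $o'$ into $o$. Conversely, any such bijection and its inverse are homomorphisms. ∎

## Appendix D. Proof of Theorem 4

After replacing $D_1$ by $F(D_1)$, we may take $F$ to be the identity.

(a) Matching sets of operators have the same one-step transitions, and hence the same transitive closure.

(b) Let $Q_i$ be the set of indivisible operators of $D_i$. Take $o\in Q_i$ with $c(o)=(s,t)$. We use the following observation.

> (∗) In any domain with the same reach sets as $D_i$, every plan from $s$ to $t$ over $Var(o)$ contains a single step from $s$ to $t$.

Indeed, by (I2) such a plan visits only $s$ and $t$, and these states are distinct.

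By (∗) and (I1), every such plan of $D_i$ uses $o$, so $o$ is primitive. An operator outside the generating set $Q_i$ is not primitive. Hence $Q_i$ is exactly the set of primitive operators, and the "if" direction follows from (a).

Now let $\Gamma(D_1)=\Gamma(D_2)$. Call an operator of $Q_1$ and an operator of $Q_2$ *partners* if their reach sets are equal. By (I1), each operator has at most one partner. It remains to show that each has one.

Suppose not, and choose a partnerless $o$ of greatest weight in the two sets, say $o\in Q_1$. Since $Q_2$ generates $D_2$, (∗) gives $o'\in Q_2$ with $c(o)\in\Gamma(o',Var(o))$. By (I1), a partner of $o'$ could only be $o$, so $o'$ is partnerless too. The choice of $o$ and Lemma 3 now give $w(o')=w(o)$ and $\Gamma(o)\subseteq\Gamma(o')$.

Thus $o'$ is also a partnerless operator of greatest weight, and the same argument gives $o''\in Q_1$ with
$$\Gamma(o)\subseteq\Gamma(o')\subseteq\Gamma(o'').$$
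By (I1), $o''=o$. So $o$ and $o'$ are partners, a contradiction. ∎

## Appendix E. Proof of Theorem 5

**Upper bounds.** Let $d$ bound the predicate arities and let $k\geq1$ bound the numbers of parameters. A state in the procedure of Section 7 takes at most $|P|k^d$ bits. Each search can guess its plan one action at a time, storing only the current state. Nondeterministic space $S(n)\ge\log n$ is contained in deterministic space $O(S(n)^2)$ (Savitch, 1970). Reusing space across the searches, the procedure therefore runs in space polynomial in $k^d$ and the input size. This is exponential in general and polynomial for fixed $d$.

**The reduction.** Fix a deterministic one-tape Turing machine that decides a PSPACE-complete language in polynomial space. We may assume that its head moves at every step and that it accepts at the first cell.

For a given input, let $V$ contain the nullary atoms "cell $i$ holds symbol $a$" and "the machine is in state $q$ at cell $i$", for all cells within the space bound. Let $I\subseteq V$ describe the initial configuration, and let $g\in V$ express acceptance.

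For each instruction and each cell at which its move stays within the bound, create an operator. It requires the corresponding head and symbol atoms, replaces the head atom, and replaces the symbol atom if the symbol changes. Starting from $I$, these operators follow the computation exactly. Create one more operator, `fill`, which requires $g$ and adds $V\setminus\{g\}$.

Give each of these operators a new atom of its own, its *marker*, as an extra add effect. Call the resulting set of operators $O$. Let $M$ consist of the markers and one further atom $z$. Define two operators without delete effects by
$$Pre(f_1)=V,\quad Add(f_1)=M,\qquad Pre(f_2)=I,\quad Add(f_2)=(V\setminus I)\cup M .$$
Put $D_i=(V\cup M,\ O\cup\{f_i\})$ for $i=1,2$. The construction takes polynomial time.

**Simplicity and primitivity.** Within each $D_i$ the add lists are distinct, so $D_i$ is simple. Only $f_i$ adds $z$, so $f_i$ is primitive. The core transition of an operator $o\in O$ adds its marker and ends without $z$. A plan realising it cannot use $f_i$, since $z$ is never deleted, and so it must use $o$. Hence every operator is primitive.

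**Correctness.** Both $f_1$ and $f_2$ always lead to the full state $V\cup M$, and $I\subseteq V$. Therefore $\Gamma(D_1)\subseteq\Gamma(D_2)$.

Suppose the machine accepts. If an action $a$ is applicable in $u$ and $s\supseteq u$, then $a$ is applicable in $s$ and $\gamma(s,a)\supseteq\gamma(u,a)$. The accepting computation can therefore be run from any $s\supseteq I$, and it produces $g$. Applying `fill` and then $f_1$ leads to $V\cup M$. So $\Gamma(f_2)\subseteq\Gamma(D_1)$, and the reach sets are equal by (1).

Suppose the machine rejects. From $I$, the domain $D_1$ can only follow the computation, because `fill` and $f_1$ both require $g$. So $(I,V\cup M)$ lies in $\Gamma(D_2)$ but not in $\Gamma(D_1)$. The two finite reach sets then have different sizes, and no renaming makes them equal.

Thus $D_1$ and $D_2$ are functionally equivalent exactly when the machine accepts. ∎
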